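# A Short Proof of Parallel Core Maintenance by Superior Edge Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the correctness and time bounds of the parallel core maintenance algorithms of Wang, Yu, Jin, Qian, Xie and Hua. Their algorithms split a batch of edge insertions, or of edge deletions, into *superior edge sets*. We show directly from the definition of a core that the cores before and after such an update interlace. Each core number can then be analyzed on its own. Their edge selection step needs a small correction, so that it returns a maximal superior edge set. With this correction we obtain both of their parallel time bounds, each with one term removed. Selection and bookkeeping, which the original analysis does not count, fit within the same bounds on a concurrent-write PRAM.

## I. Introduction

Core numbers are a standard measure of cohesion in graph analytics. The core number of a vertex is the largest $k$ for which the vertex lies in a subgraph of minimum degree at least $k$. When the graph changes, one would like to repair these numbers without recomputing them all. This is the *core maintenance* problem.

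Wang et al. [1] solve it in iterations. Each iteration applies a superior edge set and runs one search per core number in parallel. Their main result, Theorems 10 and 11 of [1], is that inserting or deleting an edge set $E'$ is handled correctly in time

$$O\Big(\Delta_I\max_{S\subseteq E'}\{m_S+L_Sn_S\}\Big)\quad\text{or}\quad O\Big(\Delta_D\max_{R\subseteq E'}\{m_R+F_Rn_R\}\Big),$$

respectively. Here $\Delta_I$ and $\Delta_D$ denote the maximum degree of $E'$. The other parameters describe the intermediate graphs and are recalled in Sections V and VI.

The proof in [1] first treats edges of a single core number by a nested case analysis. It then applies the different core numbers one after another, and must show that no vertex moves twice. Five further lemmas, one imported from the single-edge theory, locate the vertices that move. We instead treat the whole update at once, and compare cores as sets.

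Our contributions are the following.

- We prove in a few lines that a superior edge set changes each core number by at most one. For insertion it suffices to look at the smallest old core number inside a new core. No splitting of the update or ordering of the vertices is needed.
- From this we prove that the searches of [1] find exactly the vertices that move. With the selection step corrected as below, both theorems follow in the parallel model of Section III, and the terms $L_Sn_S$ and $F_Rn_R$ are not needed.

The correction is necessary. As printed, Algorithm 2 of [1] lets each vertex choose an edge without checking for conflicts. If a triangle is inserted on three isolated vertices, it may choose all three edges. They do not form a superior edge set, and the core numbers rise by two while the algorithm adds only one. We therefore skip any choice that violates the definition of a superior edge set in [1]. The searches are unchanged.

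Section II reviews related work and Section III fixes the definitions. Section IV proves the interlacing lemmas and counts the iterations. Sections V and VI treat insertion and deletion, and Section VII concludes.

## II. Related Work

In a static graph, core numbers can be computed in linear time by repeatedly removing a vertex of minimum degree [2]. Observation $(*)$ below is standard in that setting, as is the argument that no vertex of a core can be the first of that core to be removed.

For a single edge update, Li, Yu and Mao [3] and Sarıyüce et al. [4] showed that core numbers change by at most one, and only in a connected region of equal core number. The searches of [1] descend from the traversal algorithm of [4]. The last step of our Lemma 4 adapts this locality argument to batches.

For batches, Wang et al. [5] have a short proof of the change-by-one bound when the update is a matching. It uses the fact that each degree changes by at most one, which fails for superior edge sets. Hua et al. [6] study another class of updates, the joint edge sets.

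The closest short route that we know is the order-based one. Building on [7], Guo and Sekerinski [8, Lemma 4.1 and Theorem 5.1] order the vertices by nondecreasing core number so that each vertex has no more later neighbors than its core number. They show that core numbers rise by at most one if insertions exceed this allowance by at most one per vertex. This implies our Lemma 1. However, it first needs the ordering and its properties, and it serves a different algorithm, which maintains the ordering. Our proof needs no such structure, and the same observation $(*)$ also verifies both searches of [1].

Approximate core numbers can be maintained with polylogarithmic amortized work and depth [9], [10]. We consider only exact values. None of the results cited in this section is assumed below.

## III. Problem Definitions

Let $G=(V,E)$ be a finite simple undirected graph.

**Definition 1 (Core, Core Number, Shell).** For $j\ge0$, the *core* $C_j$ is the union of all sets $X\subseteq V$ in which every vertex has at least $j$ neighbors in $X$. The *core number* $c(v)$ is the largest $j$ with $v\in C_j$. The *shell* $V_k=C_k\setminus C_{k+1}$ consists of the vertices with core number $k$.

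Requiring cores to be connected, as in [1], gives the same core numbers. Every vertex of $C_j$ has at least $j$ neighbors in $C_j$, and adding edges can only enlarge $C_j$. Applying the definition to $X\cup C_j$ gives our one tool:

> $(*)$ If every vertex of $X\setminus C_j$ has at least $j$ neighbors in $X\cup C_j$, then $X\subseteq C_j$.

**Definition 2 (Core Maintenance).** The input is $G$, stored as adjacency lists, its core numbers, and a nonempty edge set $E'$ on $V$. In the *incremental* problem, $E'\cap E=\emptyset$ and the core numbers of $(V,E\cup E')$ are required. In the *decremental* problem, $E'\subseteq E$ and those of $(V,E\setminus E')$ are required.

**Model.** Time means parallel time, with one sequential process for each shell. The analysis in [1] charges an iteration only for its searches. To charge for the other steps too, we use a CRCW PRAM with arbitrary write resolution, and one auxiliary processor for each vertex and each edge of $E'$. Vertex arrays can then be reset or updated in constant time. Also in constant time, a process can find an edge of $E'$ that touches its shell and passes a given constant-time test, or learn that there is none. The searches use no auxiliary processors, so our bounds also hold under the accounting of [1].

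For a graph $H$, let $\mu(H)$ be the largest number of edges of $H$ that touch a single shell of $H$.

## IV. Theoretical Basis

An edge $uv$, whether or not it belongs to $E$, is *superior for $u$* if $c(v)\ge c(u)$. Its *level* is $\min\{c(u),c(v)\}$. Every vertex $u$ has at least $c(u)$ superior edges in $G$, namely its edges into $C_{c(u)}$.

**Definition 3 (Superior Edge Set [1]).** An edge set $T$ is a *superior edge set* if each vertex has at most one edge in $T$ that is superior for it.

Let $T_k$ be the set of edges of level $k$ in $T$. The definition says that, for each $k$, no two edges of $T_k$ share an endpoint in $V_k$. Thus the sets $T_k$ can be chosen independently.

### A. Superior Edge Set Insertion/Deletion

Let $G'$ be obtained from $G$ by inserting or deleting a superior edge set $T$, and let $C'_j$ denote its cores. Unprimed symbols, levels and superiority always refer to $G$.

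**Lemma 1.** *If a superior edge set is inserted, then $C_{k+1}\subseteq C'_{k+1}\subseteq C_k$ for all $k\ge 0$. Hence every core number rises by zero or one.*

*Proof.* Only the second inclusion needs proof. Suppose that the smallest value $j$ of $c$ on $X=C'_{k+1}$ is less than $k$. A vertex of $X\setminus C_{j+1}$ has core number $j$, so all its edges into $X$ are superior for it, and at most one of them is new. It therefore has at least $k\ge j+1$ neighbors in $X$ already in $G$. By $(*)$, $X\subseteq C_{j+1}$, contrary to the choice of $j$. ∎

**Lemma 2.** *If a superior edge set is deleted, then $C_{k+1}\subseteq C'_k\subseteq C_k$ for all $k\ge0$. Hence every core number falls by zero or one.*

*Proof.* Only the first inclusion needs proof. Each vertex of $C_{k+1}$ has at least $k+1$ superior edges, all ending in $C_{k+1}$, and loses at most one of them. ∎

### B. Number of Iterations

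Call an edge of $E'$ *pending* until it has been applied. In every iteration, process $k$ builds $T_k$ greedily. It keeps adding a pending edge of level $k$ that shares no endpoint in $V_k$ with an edge already in $T_k$, until no such edge is left. Then $T=\bigcup_kT_k$ is a maximal superior edge set among the pending edges, and it is applied. The iterations are counted as in greedy edge coloring.

**Lemma 3.** *If $E'$ has maximum degree $\Delta$, there are at most $2\Delta-1$ iterations.*

*Proof.* Whenever a pending edge is not selected, an edge sharing an endpoint with it is selected. There are at most $2\Delta-2$ such edges in $E'$, and each is selected only once. ∎

The count $\Delta$ announced in the introduction of [1] is not always attainable. The triangle above has $\Delta=2$ and admits only one edge per iteration. The theorems need only $O(\Delta)$.

In an iteration, let $e_k$ be the number of edges of $G\cup G'$ that touch $V_k$. Process $k$ selects $T_k$ and rewrites the adjacency lists of those vertices of $V_k$ that $T$ touches. In our model this costs constant time per selected edge or list entry, so $O(1+e_k)$ in all.

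## V. Incremental Core Maintenance

Algorithm 1 is the main loop of [1], with greedy selection. Within an iteration, $G$ and $G'$ are the graphs before and after line 3.

```
Algorithm 1: SuperiorEdgeInsert
1  while some edge of E' is pending:
2      select T_k greedily, for all k in parallel
3      insert T, the union of the sets T_k
4      run InsertSearch(k), for all k in parallel
5      add 1 to c(v) for every returned vertex v
```

Fix $k$. From now on, neighbors are taken in $G'$ unless stated otherwise, and $d(v,X)$ is the number of neighbors of $v$ in $X$. For $v\in V_k$, put

$$SD(v)=d(v,C_k),\qquad W=\{w\in V_k: SD(w)>k\},\qquad CSD(v)=d(v,C_{k+1}\cup W).$$

Algorithm 2 restates Algorithms 3 and 4 of [1]. Initially no vertex is marked and all counters $cd$ are zero. Removed vertices wait on a second stack and are each processed once.

```
Algorithm 2: InsertSearch(k)
1  take one endpoint in V_k of each edge of T_k as a root
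2  compute SD on the components of G'[V_k] that contain roots
3  for each root r:
4      if r is unvisited: Visit(r)
5      while the stack is nonempty:
6          pop v
7          if cd[v] > k: Visit each unvisited neighbor of v in W
8          else if v is not removed: Remove(v)
9  return the set A of vertices visited and not removed

Visit(v):   mark v visited; cd[v] += CSD(v); push v

Remove(v):  mark v removed
            while some removed x is unprocessed, process x:
                for each neighbor w of x in V_k:
                    cd[w] -= 1
                    if cd[w] = k: mark w removed
```

**Performance Analysis.** We first identify the output of a search.

**Lemma 4.** *After a superior edge set is inserted, Algorithm 2 returns $B=V_k\cap C'_{k+1}$.*

*Proof.* A root had at least $k$ superior edges and has gained one, so it lies in $W$. Hence all visited vertices lie in $W$. Only visited vertices are removed, because the counter of an unvisited vertex is negative after a decrement. So, with $D$ the current set of removed vertices, every visited $v$ satisfies

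$$cd[v]\ge d\big(v,\,C_{k+1}\cup(W\setminus D)\big),\quad\text{with equality at the end.}\tag{1}$$

A vertex $v\in A$ passed the test in line 7, so all its neighbors in $W$ are visited. Its counter never fell to $k$ afterwards, so (1) gives $d(v,C_{k+1}\cup A)>k$. Since $C_{k+1}\subseteq C'_{k+1}$, applying $(*)$ in $G'$ gives $A\subseteq B$.

By Lemma 1, $C'_{k+1}=C_{k+1}\cup B$. Therefore

$$d(v,C_{k+1}\cup B)>k\quad\text{for all }v\in B,\tag{2}$$

and in particular $B\subseteq W$. A vertex is removed only when its counter is at most $k$. By (1) and (2), no vertex of $B$ can be the first of $B$ to be removed. So $U=B\setminus A$ consists of unvisited vertices.

Let $u\in U$. It has no neighbor in $A$, since it is an unvisited vertex of $W$. By (2), it has more than $k$ edges into $C_{k+1}\cup U$. None of them is new, since a new one would lie in $T_k$ and have its root in $U$, whereas roots are visited. Applying $(*)$ in $G$ gives $U\subseteq C_{k+1}$. As $U\subseteq V_k$, it is empty. ∎

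For $S\subseteq E'$, let $G_S=(V,E\cup S)$. The parameters of [1], all taken in $G_S$, are as follows:

- $m_S$ is the largest number of edges touching the union of one shell and its neighborhood;
- $n_S$ is the largest size of a shell;
- $L_S=\max_u\max\{CSD(u)-c(u),0\}$.

We use only that $\mu(G_S)\le m_S$ and $L_Sn_S\ge0$.

**Theorem 5.** *Let $E'$ be an inserted edge set of maximum degree $\Delta_I$. Algorithm 1 computes the core numbers of $(V,E\cup E')$. In the model of Section III its time is*

$$O\Big(\Delta_I\max_{S\subseteq E'}\mu(G_S)\Big),\quad\text{and hence}\quad O\Big(\Delta_I\max_{S\subseteq E'}\{m_S+L_Sn_S\}\Big).$$

*Proof.* The searches do not interfere, since each writes only the data of its own shell and $c$ is fixed until line 5. By Lemmas 1 and 4, an iteration turns the core numbers of $G$ into those of $G'$.

Search $k$ scans the adjacency list of a vertex of $V_k$ a bounded number of times: in line 2, on visiting it, in line 7, and on processing it. So process $k$ spends $O(1+e_k)$ time on the whole iteration. By Lemma 1, $V_k$ lies within two shells of $G'$, so $e_k\le2\mu(G')$. Each $G'$ has the form $G_S$ and has $\mu(G')\ge1$. Lemma 3 completes the proof. ∎

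## VI. Decremental Core Maintenance

The algorithm SuperiorEdgeDelete is Algorithm 1 with three changes. Line 3 deletes $T$, line 4 calls DeleteSearch, and line 5 subtracts 1. Algorithm 3 restates Algorithms 6 and 7 of [1]. As before, $SD(v)=d(v,C_k)$ and initially no vertex is marked.

```
Algorithm 3: DeleteSearch(k)
1  for each endpoint r in V_k of an edge of T_k:
2      Touch(r)
3      if cd[r] < k: mark r removed
4      while some removed x is unprocessed, process x:
5          for each neighbor w of x in V_k:
6              Touch(w); cd[w] -= 1
7              if cd[w] < k: mark w removed
8  return the set D of removed vertices

Touch(v):  if v is unvisited, mark it visited and set cd[v] = SD(v)
```

**Performance Analysis.** Again we first identify the output.

**Lemma 6.** *After a superior edge set is deleted, Algorithm 3 returns $V_k\setminus C'_k$.*

*Proof.* Every visited $v$ satisfies $cd[v]\ge d(v,C_k\setminus D)$ for the current $D$, with equality at the end. Since $C'_k\subseteq C_k$, no vertex of $C'_k$ can be the first of $C'_k$ to be removed. So $D\cap C'_k=\emptyset$.

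Conversely, at the end every $v\in V_k\setminus D$ has $d(v,C_k\setminus D)\ge k$. If $v$ is visited, this number is its counter. If not, $v$ has lost no superior edge and has no removed neighbor. By Lemma 2, $C_{k+1}\subseteq C'_k$, so applying $(*)$ in $G'$ gives $V_k\setminus D\subseteq C'_k$. ∎

For $R\subseteq E'$, let $G_R=(V,E\setminus R)$. The parameters of [1], all taken in $G_R$, are $m_R=\mu(G_R)$, the largest shell size $n_R$, and $F_R=\max_u\max\{SD(u)-c(u),0\}$.

**Theorem 7.** *Let $E'$ be a deleted edge set of maximum degree $\Delta_D$. SuperiorEdgeDelete, with greedy selection, computes the core numbers of $(V,E\setminus E')$. In the model of Section III its time is*

$$O\Big(\Delta_D\max_{R\subseteq E'}m_R\Big),\quad\text{and hence}\quad O\Big(\Delta_D\max_{R\subseteq E'}\{m_R+F_Rn_R\}\Big).$$

*Proof.* As before, the searches do not interfere, so each iteration is correct by Lemmas 2 and 6. Search $k$ scans the list of a vertex of $V_k$ at most twice, once to compute $SD$ and once on processing it. So process $k$ spends $O(1+e_k)$ time on the iteration. If the iteration starts from $G_R$, then $e_k\le m_R$ and $m_R\ge1$. Lemma 3 completes the proof. ∎

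## VII. Conclusion

After a superior edge set is inserted or deleted, every new core lies between two consecutive old cores. It is therefore determined inside one old shell, and the searches of [1] determine it exactly. Together with a greedy count of the iterations, this proves both main theorems of [1] for the corrected selection step, using only the definition of a core. It would be interesting to see whether the same argument shortens the analysis of other batch updates, such as joint edge sets.
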